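# When Can a Linear Sketch Beat Sampling at Near Neighbor Search?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the memory of near neighbor sketches that are formed by adding one message per data point. This class contains all linear sketches, including RACE. Suppose that a query has either no neighbors or at least $v$ neighbors within distance $r$, and that the rest of the $N$ points are more than $cr$ from the query and from each other, where $c\ge2$. Sampling solves this problem with $O(N/v)$ points. We show that an additive sketch needs $\Omega(N/v)$ bits to name a neighbor, however large $c$ is. Detecting the neighbors can be cheaper. In high-dimensional $\ell_p$ with $1\le p\le2$, the optimal memory is

$$1+\min\{N/v,\;N^{1+\Theta(1/c^p)}/v^2\}$$

up to a factor $O(\log N)$. Our main theorem shows that locality-sensitive hashing (LSH) is necessary for any such saving, in every normed space. If some additive sketch detects neighbors with fewer than $\epsilon_0N/v$ bits, for an absolute constant $\epsilon_0>0$, then every finite subset of the space has an LSH family with gap $O(c\log^5N)$. At that gap, a RACE-type sketch needs only $O((1+N/v^2)\log N)$ bits.

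## 1. Introduction

Near neighbor search is often needed on data that are too large to keep. The task is to read $\mathcal D=(x_1,\dots,x_N)$ once and retain a sketch $\mathcal S$ that can answer a later query $q$. Coleman, Baraniuk and Shrivastava (2020) proposed to do this with arrays of counters indexed by LSH. Their sketch is a sum of contributions from the individual points, so it can be built in parallel and merged. They proved that it is sublinear under a condition on the query's collision probabilities and the range of the hash. They also observed that it outperforms random sampling on sparse graph data.

This raises a question about the whole approach. Suppose the query is stable and the rest of the data is sparse. How small can such a sum be, and could a construction unrelated to hashing do better?

Two reference points frame the question. If the query has $v$ neighbors, then a sample of $O(N/v)$ points is likely to contain one. If the neighbors are exact copies of the query and the other points are distinct, then CountSketch detects them with $O(1+N/v^2)$ counters (Charikar et al., 2002). At $v=\sqrt N$, this is the difference between polynomial and logarithmic memory. We study how much of that difference survives when the neighbors are close to the query but not equal to it.

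### 1.1 Our Contribution

We call a sketch *additive* if it combines per-point messages by any commutative and associative operation. The messages and the query algorithm are arbitrary, and shared randomness is free. We prove three results for the stable instances of Section 2.2, which have gap $c\ge2$.

1. **Reporting.** In every nonzero normed space, an additive sketch needs $\Omega(N/v)$ bits to return the index of a neighbor (Theorem 3).
2. **Detection in $\ell_p$.** For $1\le p\le2$ and unrestricted dimension, the better of sampling and a signed RACE sketch is optimal, up to a factor $O(\log N)$ and the constant in an exponent $\Theta(1/c^p)$ (Theorem 4).
3. **Detection in every norm.** If an additive sketch uses fewer than $\epsilon_0N/v$ bits, then finite subsets of the space have LSH with gap $O(c\log^5N)$. At that gap, signed RACE matches the CountSketch bound (Theorem 6).

These costs come from additivity. For $c\ge4$ and $v\ge2$, a simple non-additive algorithm reports a neighbor in one pass while holding $O(1+N/v^2)$ points. In Euclidean space with fixed $c\ge4$ and $v=\sqrt N$, it uses $O(\log N)$ bits, whereas every additive sketch needs $N^{\Omega(1)}$.

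## 2. Applications

**Graph Recommendation:** Suppose that the neighbors have Jaccard similarity at least $p_1$ with the query, and that the other sets are disjoint from the query and from each other. When $vp_1^2\ge1$, additive detection takes $1+N/(vp_1)^2$ bits, up to a factor $O(\log N)$ (Corollary 2.1).

**Near-Duplicate Statistics:** A linear sketch of logarithmic size estimates the number of equal pairs in a stream (Alon et al., 1999). Consider the relaxed version that asks for a value between the number of pairs within $2r$ and the number within $cr$, up to constant factors and counting the pairs $(i,i)$. Such a value solves detection when $v$ is a large multiple of $\sqrt N$. By Theorem 4, additive sketches for this task need polynomial memory in high-dimensional Euclidean and Hamming space, for every fixed $c$.

**Streams with Deletions:** Our lower bounds extend to algorithms that process insertions and deletions, provided that they work on streams of unbounded length with arbitrary intermediate multiplicities (Proposition 7).

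### 2.1 Related Work

**Table 1.** Memory on stable instances, omitting a factor $O(\log N)$ and an additive 1.

| Space | Sketch and task | Memory |
|---|---|---|
| Exact matches | CountSketch, detection | at most $N/v^2$ |
| $\ell_p$, $1\le p\le2$, $c\ge4$ | Non-additive, both tasks | at most $N/v^2$ |
| $\ell_p$, $1\le p\le2$ | Additive, reporting (this work) | $N/v$ |
| $\ell_p$, $1\le p\le2$ | Additive, detection (this work) | $\min\{N/v,\,N^{1+\Theta(1/c^p)}/v^2\}$ |
| Norms without LSH at gap $O(c\log^5N)$ | Additive, detection (this work) | at least $N/v$ |

Indyk and Wagner (2018) give Euclidean nearest neighbor sketches of $O(N\log N)$ bits for fixed accuracy and polynomially bounded coordinates. Danait, Das and Bhore (2025) study sublinear sketches and prove an $\Omega(N/v)$ bound using datasets that consist of clusters of size $v$. Our instances have at most one cluster. On these instances, no such bound holds for general one-pass algorithms.

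**Near-Duplicates and Dynamic Streams:** Zhang (2025) and Liu and Zhang (2026) prove streaming lower bounds for near-duplicates in general metrics and similarity graphs. Padaki, Singal and Waingarten (2026) prove a lower bound for Euclidean diameter in dynamic streams. Our non-additive algorithm is an easy case of sample-and-hold (Estan and Varghese, 2002; Jayaram et al., 2024), and we include it only for comparison.

**Hashing and Embeddings:** O'Donnell, Wu and Zhou (2014) use the noise operator on the cube to bound the quality of LSH families. We use the same operator, but our sketches need not hash. The closest predecessor of our main theorem is due to Andoni, Krauthgamer and Razenshteyn (2015). They show that a norm with constant-size *distance* sketches embeds into $\ell_{1-\varepsilon}$, and we borrow their duality between embeddings and Poincaré inequalities. Their distortion grows linearly with the size of the sketch. Our hypothesis concerns a sketch of an entire dataset, which may have polynomial size, and our loss is polylogarithmic.

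**Analytic Tools:** One of our hard instances uses the dual polynomial for OR of Špalek (2008). Another combines convex duality with the three-lines theorem, a method used for population recovery by Polyanskiy, Suresh and Wu (2017).

### 2.2 Problem Statement

Throughout, $X$ is a nonzero real normed space, $N\ge2$, $1\le v\le N$ and $c\ge2$. All implied constants are absolute.

**Definition 1 (Stable instance).** A data point is a *neighbor* if it lies within distance $r$ of $q$. The other points form the *background*. The pair $(\mathcal D,q)$ is *stable with gap $c$* if the background points are more than $cr$ from $q$ and from each other.

**Definition 2 (Detection and reporting).** *Detection* is the task of distinguishing stable instances with no neighbors from those with at least $v$ neighbors. *Reporting* is the task of returning the index of a neighbor in a stable instance that has at least $v$ of them. An algorithm must succeed with probability $2/3$ on each such instance.

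The sparse background helps the algorithm. Our lower bounds therefore also hold when the background is arbitrary.

### 2.3 Additive Sketches

**Definition 3.** An *additive sketch of $s\ge1$ bits* on a finite universe $\mathcal U\subset X$ consists of a commutative monoid $(\mathbb A,\oplus)$ with at most $2^s$ elements, maps $\phi_1,\dots,\phi_N:\mathcal U\to\mathbb A$, and a decoder. These may be drawn at random, independently of the input. The answer is $\mathrm{Dec}(\mathcal S,q)$, where

$$\mathcal S=\phi_1(x_1)\oplus\dots\oplus\phi_N(x_N).$$

We write $M_X(N,v,c)$ for the least $s$ that suffices for detection for every $r$ and every finite $\mathcal U\subset X$ containing the data and the query.

The definition covers counters, Bloom filters and coordinatewise minima. It lets a message depend on the index of the point, as in the sketch of Coleman et al. It does not cover merge procedures whose result depends on the order of merging.

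### 2.4 Locality-Sensitive Hashing and Kernels

An LSH family with gap $c$ is a random hash under which pairs within $r$ collide with higher probability than pairs beyond $cr$ (Indyk and Motwani, 1998). When we say that LSH exists, we mean that these probabilities differ by at least an absolute constant.

A *$(p_1,p_2)$-kernel with gap $c$* is a positive semidefinite function $k:\mathcal U\times\mathcal U\to[0,1]$ with $k(x,x)=1$ that is at least $p_1$ on pairs within $r$ and at most $p_2$ on pairs beyond $cr$. We write $k(x,y)=\langle\Phi(x),\Phi(y)\rangle$ with unit vectors $\Phi(x)$.

Collision probabilities are kernels. Conversely, the sign of a Gaussian projection of $\Phi(x)$ is a hash with collision probability $1-\arccos(k(x,y))/\pi$ (Charikar, 2002). For $1\le p\le2$ and $t>0$, the function $\exp(-t\|x-y\|_p^p)$ is positive semidefinite (Schoenberg, 1938).

A *fingerprint* of $x$ is a randomized string from which anyone who knows $y$ can distinguish $\|x-y\|\le r$ from $\|x-y\|>3r/2$, with error at most $1/(100N^2)$. Let $F\ge\log N$ be its length. Two standard constructions suffice for us.

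- In $\ell_p$ with $1\le p\le2$, take $F=O(\log N)$ hash bits from the kernel $\exp(-\|x-y\|_p^p/r^p)$.
- In any $d$-dimensional norm, round $x$ to a maximal $r/4$-separated set and hash the result. At most $11^d$ points of that set lie within $5r/4$ of $y$, so $F=O(d+\log N)$ suffices.

### 2.5 A Signed RACE Sketch

RACE estimates the kernel sum $\sum_i k(x_i,q)$ with counters (Coleman and Shrivastava, 2020). We use a variant that compresses the counters by random projection, as in Alon et al. (1999).

> **Algorithm 1: Sketching.** Draw independent standard Gaussian vectors $g_1,\dots,g_m$. When $x_i$ arrives, add $\langle g_j,\Phi(x_i)\rangle$ to the counter $S_j$ for every $j$.
>
> **Algorithm 2: Querying.** Compute $\hat E=\frac1m\sum_jS_j^2$ and $\hat y=\frac1m\sum_jS_j\langle g_j,\Phi(q)\rangle$. Declare that neighbors exist if $\hat E\ge4N$ or $\hat y\ge3vp_1/4$.

## 3. Intuition

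An ordinary streaming algorithm can hold a point and wait for a similar point to arrive. An additive sketch cannot rely on this. Its final state is the same as if the background had been summarized first, before anything was known about the query.

Our hard instances contain about $N/2$ independent uniform points. We ask how the acceptance probability changes when one of them is moved near $q$. The summary of these points takes at most $2^s$ values, so it selects one of at most $2^s$ test functions. The change is then controlled by the largest sampling error among these functions. If the tests are bounded by $W$ and have standard deviation $\sigma$, then this error is about $\sigma\sqrt{s/N}+Ws/N$. The first term corresponds to CountSketch and the second to sampling.

It remains to make $\sigma$ small. Scattering the neighbors around the query suppresses the high frequencies of a test. To cancel the low frequencies, we add background points at carefully chosen offsets from the query. In a norm without LSH, this cancellation can be made almost perfect, and only the sampling term remains.

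## 4. Theory

This section states the results in the order in which they build on each other. All proofs are in the supplementary material.

### 4.1 Upper Bounds

**Theorem 1.**

(a) An additive sketch of $O(FN/v)$ bits solves detection and reporting.

(b) Suppose that $\mathcal U$ has a $(p_1,p_2)$-kernel with gap $c$, where $p_1\ge1/N$ and $Np_2\le\min\{1,vp_1/2\}$. Then an additive sketch of $O((1+N/(vp_1)^2)\log N)$ bits solves detection.

(c) If $c\ge4$ and $v\ge2$, then a one-pass algorithm, which is not additive, solves both tasks with $O(F(1+N/v^2))$ bits.

### 4.2 Reduce Sketching to a Fourier Estimate

Let $G$ be a finite abelian group with a map $\iota:G\to X$. Let $\alpha$ be a nonnegative measure on $G$ of total mass $|\alpha|\le N$. The *planted distribution* $\mathcal P(\alpha)$ draws $q\in G$ uniformly. Independently for each $i$, it plants $x_i=q+y$ with probability $\alpha(y)/N$ for each $y\in G$, and otherwise draws $x_i$ uniformly. It then applies $\iota$ to the data and the query. For a character $\chi$ of $G$, put $\hat\alpha(\chi)=\sum_y\alpha(y)\overline{\chi(y)}$.

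**Theorem 2.** Let $|\alpha_0|+|\alpha_1|\le W\le N/2$. Suppose that:

- with probability at least $0.9$, $\mathcal P(\alpha_0)$ is stable with no neighbors;
- with probability at least $0.9$, $\mathcal P(\alpha_1)$ is stable with at least $v$ neighbors;
- $|\hat\alpha_1(\chi)-\hat\alpha_0(\chi)|\le\sigma$ for all but $K$ nontrivial characters, where $K\le N/(80W)^2$.

Then every additive sketch for detection has $\Omega(\min\{N/W,\,N/\sigma^2\})$ bits.

**Corollary 2.1.** Consider finite sets, where neighbors have Jaccard similarity at least $p_1$ with $q$, and background sets are disjoint from $q$ and from each other. If $vp_1^2\ge1$, then the optimal size of an additive sketch for detection is $1+N/(vp_1)^2$, up to a factor $O(\log N)$.

A variant of the argument shows that stability does not help with reporting.

**Theorem 3.** For every $X$ and $c$, there is a finite universe on which every additive sketch for reporting has $\Omega(N/v)$ bits. This holds even if all neighbors equal $q$.

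This is consistent with the $O(N^b\log^3N)$ bound of Coleman et al. For exact matching with a uniformly random hash, their exponent is $b=2$.

### 4.3 The Memory-Stability Tradeoff in $\ell_p$

**Theorem 4.** Let $1\le p\le2$, with no restriction on the dimension. Then

$$M_{\ell_p}(N,v,c)=\Omega\Big(\min\Big\{\frac Nv,\frac{N^{1+0.01/c^p}}{v^2}\Big\}\Big),$$

$$M_{\ell_p}(N,v,c)=O\Big(\Big(1+\min\Big\{\frac Nv,\frac{N^{1+2/c^p}}{v^2}\Big\}\Big)\log N\Big).$$

Moreover,

$$M_{\ell_p}(N,v,c)=\Omega\big(N/v^{2/(1+\omega)}\big),\qquad \omega=\tfrac2\pi\arcsin(c^{-p}).\tag{1}$$

The lower bounds hold for vectors with entries in $\{0,1\}$.

Thus sampling is optimal up to $O(\log N)$ when $v\le N^{0.01/c^p}$. At the other end, $O(\log N)$ bits suffice when $v\ge N^{1/2+1/c^p}$. By (1), subpolynomial memory requires $v\ge N^{1/2+1/(\pi c^p)-o(1)}$.

### 4.4 General Norms

Let $\Lambda$ be a finitely generated additive subgroup of $X$. For finitely supported distributions $\mu_0,\mu_1$ on $\Lambda$ and a character $\chi$ of $\Lambda$, define

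$$\psi_j(\chi)=\mathbb E_{y\sim\mu_j}[1-\operatorname{Re}\chi(y)],\qquad j=0,1.$$

The next theorem applies when no character distinguishes long vectors from short ones well.

**Theorem 5.** There are absolute constants $C,\epsilon_0>0$ with the following property. Put $A=\ln(6N)$ and $D=Cc\ln^5N$. Suppose that $\mu_1$ is supported on vectors of norm at most $1$, that $\mu_0$ is supported on vectors of norm at least $D$, and that

$$\psi_0(\chi)\le A\,\psi_1(\chi)\quad\text{for every character }\chi\text{ of }\Lambda.\tag{2}$$

Then $M_X(N,v,c)\ge\epsilon_0N/v$ for every $v$.

**Corollary 5.1.** Let $2<p\le\infty$. If $d^{1/2-1/p}\ge2D$, then $M_{\ell_p^d}(N,v,c)=\Omega(N/v)$.

For fixed $p$ and $c$, a polylogarithmic dimension meets this condition. Sampling is then optimal up to polylogarithmic factors for every $v$. Our main theorem follows from Theorem 5 by duality.

**Theorem 6.** Let $X$ be any normed space, and let $\epsilon_0$ and $D=Cc\ln^5N$ be as above. Suppose that $M_X(N,v,c)<\epsilon_0N/v$ for some $v$. Then, at every radius, every finite subset of $X$ has a $(1/e,\,1/(6N))$-kernel with gap $D$, and hence an LSH family with gap $D$. Consequently,

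$$M_X(N,v',D)=O\big((1+N/v'^2)\log N\big)\quad\text{for every }1\le v'\le N.$$

Some loss in the gap is necessary. In $\ell_1$ with $v=\sqrt N$, Theorem 4 shows that gap $5$ already beats sampling, while logarithmic memory requires gap $\Omega(\log N/\log\log N)$.

### 4.5 Streams with Deletions

The following reduction is due to Li, Nguyen and Woodruff (2014). We include a proof of the form that we use.

**Proposition 7.** Suppose that a randomized algorithm with $2^s$ states processes insertions and deletions of pairs $(i,x)\in[N]\times\mathcal U$. Suppose that it solves detection, or reporting, on every finite stream whose net content is a valid instance, with arbitrary integer multiplicities along the way. Then an additive sketch of $s$ bits solves the same task.

## 5. Conclusion

Additive sketches cannot go below the sampling bound when they must name a neighbor. For detection in a normed space, they can do so only if LSH exists at a polylogarithmically larger gap, and at that gap a RACE-type sketch matches CountSketch.

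We have not determined the constant in the exponent $\Theta(1/c^p)$ or the best power of $\log N$ in Theorem 6. Our results concern memory only. In particular, the kernel in Theorem 6 comes from a duality argument and need not be efficient to evaluate.

## 6. Supplementary Materials

We prove the upper bounds first, then the Fourier criterion, and then construct instances that satisfy it.

Since $s\ge1$, a lower bound of constant size is trivial. In the lower bound proofs we may therefore assume that $N$ exceeds a large constant and that the planted mass $W$ is at most $N/2$. Each instance with neighbors plants a binomial number of them with mean $16v$. By the Chernoff bound, this number is at least $v$ with probability at least $0.99$.

### 6.1 Upper Bounds

**Proof of Theorem 1.** (a) Choose $\lceil2N/v\rceil$ indices independently and uniformly, and reserve a slot for the fingerprint of each. This sketch is additive under XOR. If there are at least $v$ neighbors, the sample misses them all with probability at most $e^{-2}$. All fingerprint comparisons with $q$ are correct with probability at least $0.99$.

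(b) Use Algorithms 1 and 2, and put $u=\sum_i\Phi(x_i)$ and $y=\langle u,\Phi(q)\rangle$. The estimates $\hat E$ and $\hat y$ have means $\|u\|^2$ and $y$. Their variances are at most $2\|u\|^4/m$ and $2\|u\|^2/m$.

With no neighbors, $\|u\|^2\le N+N^2p_2\le2N$ and $y\le Np_2\le vp_1/2$. With at least $v$ neighbors, $y\ge vp_1$. In the latter case, either $\|u\|^2\ge8N$, which the first test detects, or $\operatorname{var}(\hat y)\le16N/m$, and the second test applies. By Chebyshev's inequality, $m=O(1+N/(vp_1)^2)$ counters give success probability $0.9$, with constant relative slack at both thresholds.

Round every increment to a multiple of $1/\mathrm{poly}(N)$ and store the scaled counters modulo $\mathrm{poly}(N)$. Since $p_1\ge1/N$, large enough polynomials ensure that, with probability $0.9$, no counter overflows and the rounding error fits within the slack.

(c) Two neighbors are within $2r$ of each other, and every other pair of data points is more than $3r$ apart. It suffices to find a close pair, which we can recognize with fingerprints at radius $2r$.

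Divide the stream into blocks of length $g=\max\{1,\lfloor v/8\rfloor\}$. Select one uniform position in each block. Hold its fingerprint for $\lfloor4N/v\rfloor$ steps and compare it with each arriving point. At the first match, record the index of the arriving point. At most $O(1+N/v^2)$ fingerprints are held at any time.

Among the first $v$ neighbors, fewer than $v/4$ gaps between consecutive arrivals exceed $4N/v$. At least $v-1-v/4\ge v/4$ neighbors are therefore followed by another one in time. If $g=1$, they are all selected. Otherwise, none is selected with probability at most $e^{-v/(4g)}\le e^{-2}$. ∎

### 6.2 Reduce Sketching to a Fourier Estimate

We use two standard facts. Let $z_1,\dots,z_n$ be independent and uniform in $G$, with $n\le N$. Means and $L_2$ norms of functions on $G$ refer to the uniform distribution.

First, consider a family of at most $2^s$ functions with $|h|\le2W$ and $\|h\|_2\le\sigma$. Bernstein's inequality and a union bound give

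$$\mathbb E\max_h\Big|\sum_i(h(z_i)-\mathbb Eh)\Big|=O(\sigma\sqrt{Ns}+Ws).\tag{3}$$

Second, let $V$ be a space of real functions of dimension at most $K$, and let $\operatorname{clip}$ denote truncation to $[-W,W]$. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) give

$$\mathbb E\sup_g\Big|\sum_i(\operatorname{clip}g(z_i)-\mathbb E\operatorname{clip}g)\Big|\le4\,\mathbb E\sup_g\Big|\sum_i\varepsilon_ig(z_i)\Big|\le4W\sqrt{NK}.\tag{4}$$

Here $g$ ranges over the elements of $V$ with $\|g\|_2\le W$, and the $\varepsilon_i$ are independent random signs. The last step is Cauchy–Schwarz in an orthonormal basis of $V$.

**Proof of Theorem 2.** A correct sketch accepts $\mathcal P(\alpha_1)$ with probability at least $0.6$ and $\mathcal P(\alpha_0)$ with probability at most $0.4$. Fix its randomness so that the difference is at least $0.2$. Put $\beta=\alpha_1-\alpha_0$ and $\alpha_\lambda=\alpha_0+\lambda\beta$ for $\lambda\in[0,1]$. Let $a(\lambda)$ be the acceptance probability under $\mathcal P(\alpha_\lambda)$. We bound its derivative.

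**Separating the uniform points.** Given $q$, each $x_i$ has density $\rho_\lambda(x_i-q)$ with respect to the uniform distribution, where

$$\rho_\lambda(y)=1+\frac{|G|\alpha_\lambda(y)-|\alpha_\lambda|}{N}\ge\frac12.$$

Its derivative in $\lambda$ is $\dot\rho(y)=(|G|\beta(y)-\beta(G))/N$.

We can generate the data as follows. Place each index in a set $U$ independently with probability $1/2$. Draw $x_i$ uniformly if $i\in U$, and from the density $2\rho_\lambda(\cdot-q)-1$ otherwise. Conditioned on $i\in U$, the point $x_i$ is uniform and the other points keep their original law. The product rule therefore gives

$$a'(\lambda)=2\,\mathbb E\Big[\sum_{i\in U}\dot\rho(x_i-q)\,\mathbf 1\{\text{accept}\}\Big].$$

**Using additivity.** Write $\mathcal S=\mathcal S_U\oplus\mathcal S_{U^c}$, where each part combines the messages from the indicated indices. For $b\in\mathbb A$, define

$$f_{U,b}(q)=\Pr[\mathrm{Dec}(b\oplus\mathcal S_{U^c},q)\text{ accepts}\mid U,q].$$

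Given $U$, the points indexed by $U$ are independent of $q$ and of the remaining points. Averaging over the latter gives

$$a'(\lambda)=\frac2N\,\mathbb E\sum_{i\in U}(Tf_{U,\mathcal S_U})(x_i),\qquad (Tf)(x)=\sum_y\beta(y)\big(f(x-y)-\mathbb Ef\big).$$

Consequently,

$$|a'(\lambda)|\le\frac2N\,\mathbb E\max_{b\in\mathbb A}\Big|\sum_{i\in U}(Tf_{U,b})(x_i)\Big|.\tag{5}$$

For each $U$, this is a maximum over at most $2^s$ fixed functions, evaluated at independent uniform points.

**Splitting the frequencies.** Let $g=Tf$, where $f$ takes values in $[0,1]$. Then $\mathbb Eg=0$ and $|g|\le W$. On nontrivial characters, $T$ multiplies Fourier coefficients by $\hat\beta$.

The nontrivial characters with $|\hat\beta(\chi)|>\sigma$ form a set closed under conjugation. Let $V$ be the space of real functions in their span, so that $\dim V\le K$. Let $g_V$ be the orthogonal projection of $g$ onto $V$. Parseval's identity gives $\|g-g_V\|_2\le\sigma$ and $\|g_V\|_2\le W$.

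Put $h=g-\operatorname{clip}g_V$. Since $g$ takes values in $[-W,W]$, clipping cannot increase the pointwise distance from $g_V$ to $g$. Hence $|h|\le2W$ and $\|h\|_2\le\sigma$. Also,

$$g=(h-\mathbb Eh)+(\operatorname{clip}g_V-\mathbb E\operatorname{clip}g_V).$$

Apply (3) and (4) to (5), and integrate over $\lambda$:

$$0.2\le O\Big(\sigma\sqrt{\frac sN}+\frac{Ws}N\Big)+8W\sqrt{\frac KN}.$$

The last term is at most $0.1$, and the theorem follows. ∎

**Proof of Corollary 2.1.** The proofs of Theorems 1(b) and 2 use no property of the norm, so they apply here. The Jaccard similarity is the collision probability of MinHash. Theorem 1(b) with $p_2=0$ gives the upper bound.

For the lower bound, let $G=\mathbb Z_L^d$ and represent $x$ by the set $\{(j,x_j):j\le d\}$. Let $\nu$ be the law of an offset whose coordinates are independently set to zero with probability $\theta=\min\{1,3p_1\}$ and are uniform otherwise. Take $\alpha_0=0$ and $\alpha_1=16v\nu$.

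For large $d$, with high probability every planted point agrees with $q$ in at least $\min\{1,2p_1\}d$ coordinates, and so has similarity at least $p_1$. For $L$ large in terms of $d$ and $N$, the disjointness conditions hold with high probability. Every nontrivial Fourier coefficient of $\nu$ lies in $[0,\theta]$. Apply Theorem 2 with $W=16v$, $\sigma=48vp_1$ and $K=0$, and note that $N/(vp_1)^2\le N/v$. ∎

**Proof of Theorem 3.** Map $G=\mathbb Z_L$ to points that are pairwise more than $cr$ apart, and let $\alpha$ put mass $16v$ at zero. For large $L$, a correct sketch outputs a planted index with probability at least $0.6$ under $\mathcal P(\alpha)$. Fix its randomness so that this remains true. Generate $U$ as in the proof of Theorem 2, and put

$$f_{U,b,i}(q)=\Pr[\mathrm{Dec}(b\oplus\mathcal S_{U^c},q)=i\mid U,q].$$

A planted point has density $L\mathbf 1\{x_i=q\}$ with respect to a uniform point. Therefore

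$$\Pr[\text{the output is planted}]=\frac{32v}N\,\mathbb E\sum_{i\in U}L\mathbf 1\{x_i=q\}\mathbf 1\{\text{output}=i\}=\frac{32v}N\,\mathbb E\sum_{i\in U}f_{U,\mathcal S_U,i}(x_i).$$

Fix $U$ and $b$, and let $Z_b=\sum_{i\in U}f_{U,b,i}(x_i)$. Its terms are independent and lie in $[0,1]$. Since $\sum_if_{U,b,i}(q)\le1$ for every $q$, we have $\mathbb EZ_b\le1$. The inequality $2^z\le1+z$ on $[0,1]$ gives $\mathbb E2^{Z_b}\le e$. By Jensen's inequality,

$$\mathbb E\max_bZ_b\le\log_2(e2^s)\le s+2.$$

Thus $0.6\le32v(s+2)/N$. ∎

### 6.3 The Memory-Stability Tradeoff in $\ell_p$

The following lemma approximates weak noise by a signed combination of stronger noises.

**Lemma 1.** Let $0<t_1<t_2$, $\omega=\frac2\pi\arcsin(t_1/t_2)$, $B\ge1$ and $d\ge1$. There is a finitely supported signed measure $\tau$ on $[t_2,\infty]$, of total variation at most $B^{1-\omega}$, such that

$$\Big|e^{-jt_1}-\int e^{-jt}\,d\tau(t)\Big|\le B^{-\omega}\qquad\text{for }j=1,\dots,d.$$

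**Proof.** Put $e(t)=(e^{-jt})_{j=1}^d$, with $e(\infty)=0$. We must show that $e(t_1)$ belongs to the compact convex set

$$B^{-\omega}[-1,1]^d+B^{1-\omega}\operatorname{conv}\{\pm e(t):t\in[t_2,\infty]\}.$$

Fix $a\in\mathbb R^d$. Put $H(z)=\sum_ja_je^{-jz}$ and $H^*=\sup_{t\ge t_2}|H(t)|$. By the separation theorem, it suffices to prove that $H(t_1)\le B^{-\omega}\|a\|_1+B^{1-\omega}H^*$.

On the strip $0\le\operatorname{Re}\zeta\le\pi/2$, the real part of $\sin\zeta$ is nonnegative, so $|H(t_2\sin\zeta)|\le\|a\|_1$. On the right edge, $\sin\zeta$ is real and at least $1$, so $|H(t_2\sin\zeta)|\le H^*$. Hadamard's three-lines theorem at $\zeta=\pi\omega/2$ gives

$$|H(t_1)|\le\|a\|_1^{1-\omega}(H^*)^\omega=(B^{-\omega}\|a\|_1)^{1-\omega}(B^{1-\omega}H^*)^\omega.$$

A weighted geometric mean of two nonnegative numbers is at most their sum. ∎

**Proof of Theorem 4.**

**Upper bound.** The kernel $k(x,y)=N^{-\|x-y\|_p^p/(cr)^p}$ has $p_1=N^{-1/c^p}$ and $p_2=1/N$. If $vp_1\ge2$, use the better of Theorems 1(a) and 1(b). Otherwise $N/(vp_1)^2>N/4$, and Theorem 1(a) alone gives the bound.

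For the lower bounds, let $G=\mathbb Z_2^d$, viewed as $\{0,1\}^d\subset\ell_p$. The $p$-th power of the distance is the Hamming distance. Put $\gamma=c^p$.

**The bound (1).** Let $\nu_t$ be the law of an offset whose bits are independently $1$ with probability $\theta(t)=(1-e^{-t})/2$. Its Fourier coefficient at a character of weight $j$ is $e^{-jt}$.

Fix $\gamma'>\gamma$ and put $t_2=\gamma't_1$. Choose $t_1$ so small that $\theta(t_2)>\gamma\theta(t_1)$, and fix the ratio $r^p/d$ strictly between $\theta(t_1)$ and $\theta(t_2)/\gamma$. Let $\omega'=\frac2\pi\arcsin(1/\gamma')$ and $B=v^{1/(1+\omega')}$. Write the measure from Lemma 1 as $\tau=\tau^+-\tau^-$, and set

$$\alpha_1=16v\Big(\nu_{t_1}+\int\nu_t\,d\tau^-(t)\Big),\qquad\alpha_0=16v\int\nu_t\,d\tau^+(t).$$

Give each point the parameter $t$ of its offset, with $t=\infty$ for unplanted points. A point with parameter $t$ differs from $q$ in each bit with probability $\theta(t)$. Points with parameters $t$ and $t'$ differ in each bit with probability $\theta(t+t')$. By Hoeffding's inequality, for large $d$ the following holds with probability at least $0.99$, uniformly in $\tau$: the points with parameter $t_1$ are neighbors, and all other points are more than $cr$ from $q$ and from each other.

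Theorem 2 now applies with $K=0$ and

$$W=32vB^{1-\omega'}=32v^{2/(1+\omega')},\qquad\sigma=16vB^{-\omega'}=16v^{1/(1+\omega')}.$$

It gives $M_{\ell_p}=\Omega(N/v^{2/(1+\omega')})$ with an absolute constant. Letting $\gamma'$ decrease to $\gamma$ proves (1).

**Many neighbors.** Suppose that $v\ge N^{1/3}$. Since $\omega\ge2/(\pi\gamma)$,

$$\frac N{v^{2/(1+\omega)}}=\frac N{v^2}\,v^{2\omega/(1+\omega)}\ge\frac{N^{1+\omega/3}}{v^2}\ge\frac{N^{1+0.01/\gamma}}{v^2}.$$

**Few neighbors.** Suppose that $v<N^{1/3}$. Take $d=\lceil24\ln N\rceil$, $r^p=d/(4\gamma)$ and $m=\lfloor r^p\rfloor$. Let $\nu$ be the law of a sum of $m$ independent steps, each of which is zero with probability $1/2$ and a uniform basis vector otherwise. Put $\alpha_0=0$ and $\alpha_1=16v\nu$.

Every planted point is a neighbor. The query and the unplanted points have pairwise Hamming distances above $d/4=(cr)^p$, except with probability at most $N^2e^{-d/8}\le1/N$.

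At a character of weight $j$, the Fourier coefficient of $\nu$ is $(1-j/d)^m\le e^{1-j/(4\gamma)}$. Treat the characters of weight at most $d/1000$ as exceptional. The entropy bound on binomial sums gives $K\le e^{0.008d}\le2N^{1/5}$. With $W=16v$, we have $K\le N/(80W)^2$ for large $N$. For all other characters we may take

$$\sigma=16e\,vN^{-0.006/\gamma}.$$

Theorem 2 gives $\Omega(\min\{N/v,\,N^{1+0.012/\gamma}/v^2\})$. ∎

### 6.4 General Norms

A *lazy step* from a distribution $\mu$ is a vector $\varepsilon y$, where $y\sim\mu$ and $\varepsilon$ is independently $0$, $1$ or $-1$ with probabilities $1/2$, $1/4$ and $1/4$. A lazy step from $\mu_j$ has Fourier coefficient $1-\psi_j(\chi)/2\in[0,1]$.

We will build the background from sums of long steps. Such sums might cancel or coincide, which would destroy stability. The next lemma shows that inequality (2) itself prevents this.

**Lemma 2.** Let $n\ge1$ and $R\ge\sqrt{2A}$. Suppose that (2) holds, that $\mu_1$ is supported on vectors of norm at most $1$, and that $\mu_0$ is supported on vectors of norm at least $3nR$. Then a sum of $n$ independent lazy steps from $\mu_0$ lies in any fixed ball of radius $R/2$ with probability at most $(3/4)^n$.

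**Proof.** We first show that every subspace $E$ of dimension $l\le n$ satisfies

$$\Pr_{y\sim\mu_0}[\operatorname{dist}(y,E)\le R]\le1/2.\tag{6}$$

This is clear for $l=0$. Otherwise, Auerbach's lemma gives a basis of $E$ consisting of unit vectors whose coordinate functionals $f_1,\dots,f_l$ have norm one. Extend these to norm-one functionals on $X$ by Hahn–Banach. Apply (2) to the character $y\mapsto e^{\mathrm i\eta f_j(y)}$, divide by $\eta^2/2$, and let $\eta\to0$. This gives

$$\mathbb E_{\mu_0}f_j(y)^2\le A\,\mathbb E_{\mu_1}f_j(y)^2\le A.$$

Suppose that $\|y\|\ge3nR$ and $\|y-z\|\le R$ for some $z\in E$. Then $\sum_j|f_j(z)|\ge\|z\|\ge2nR$, so $\sum_j|f_j(y)|\ge nR$. By Cauchy–Schwarz, $\sum_jf_j(y)^2\ge nR^2$. Markov's inequality bounds the probability of this event by $A/R^2\le1/2$, which proves (6).

Now write the sum as $\sum_{j\le n}\varepsilon_jy_j$. Call $j$ *fresh* if $y_j$ is more than $R$ from the span of $y_1,\dots,y_{j-1}$. By (6), each index is fresh with conditional probability at least $1/2$. The number $Z$ of fresh indices therefore satisfies $\mathbb E2^{-Z}\le(3/4)^n$.

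Condition on all the $y_j$ and on the coefficients $\varepsilon_j$ at indices that are not fresh. Two different choices of the remaining coefficients give sums more than $R$ apart, as one sees from the last index at which they differ. At most one choice lands in the given ball, and that choice has probability at most $2^{-Z}$. ∎

We also need a polynomial with small coefficients that is very flat at $1$. The choice of exponents is Špalek's.

**Lemma 3.** For every integer $J\ge2$, there is a polynomial $Q(z)=1-\sum_{t=1}^{J^2}w_tz^t$ with $\sum_t|w_t|\le17$ such that

$$|Q(z)|\exp\big(-eJ^2(1-z)\big)\le17e^{-J}\qquad\text{for }0\le z\le1.$$

**Proof.** Use the $J+1$ nodes $\{2\}\cup\{j^2:1\le j\le J\}$. For a node $t$, let $w_t=\prod_{u\ne t}u/(u-t)$, where $u$ ranges over the other nodes. Put $w_t=0$ elsewhere. By Lagrange interpolation, $P(0)=\sum_tw_tP(t)$ for every polynomial $P$ of degree at most $J$. Direct calculation gives

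$$|w_{j^2}|=\frac{2(J!)^2}{(J-j)!\,(J+j)!}\cdot\frac2{|j^2-2|}\le\frac4{|j^2-2|}.$$

These bounds sum to at most $8$, because $j^2-2\ge j(j-1)$ for $j\ge2$. Since $\sum_tw_t=1$, we also have $|w_2|\le9$.

Taking $P$ to be a falling factorial shows that $Q^{(i)}(1)=0$ for $0\le i<J$. On $[0,1]$ we have $|Q^{(J)}|\le17J^{2J}$. With $x=eJ^2(1-z)$, Taylor's theorem gives

$$|Q(z)|\le\frac{17J^{2J}(1-z)^J}{J!}=17e^{-J}\frac{x^J}{J!}\le17e^{-J}e^x.\qquad∎$$

**Proof of Theorem 5.** Set

$$J=\lceil\ln N\rceil,\qquad n=\lceil12\ln N\rceil,\qquad m=\lceil eJ^2nA\rceil,\qquad r=m,\qquad R=2cm.$$

Then $R\ge\sqrt{2A}$, and $3nR\le D$ if $C$ is large enough.

**The offsets.** Let $\nu_t$ be the law of the sum of $m$ lazy steps from $\mu_1$ and $tn$ lazy steps from $\mu_0$, all independent. Write $w_t^+$ and $w_t^-$ for the positive and negative parts of the coefficients in Lemma 3, and define

$$\alpha_1=16v\Big(\nu_0+\sum_tw_t^-\nu_t\Big),\qquad\alpha_0=16v\sum_tw_t^+\nu_t.$$

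Their total mass is at most $W=288v$.

An offset from $\nu_0$ has norm at most $r$. An offset from $\nu_t$ with $t\ge1$ contains $n$ independent lazy steps from $\mu_0$. Condition on everything except these steps and apply Lemma 2. The offset lies within $cr=R/2$ of zero, or of any one other planted offset, with probability at most $(3/4)^n\le N^{-3}$. By a union bound, the planted background is separated as required, except with probability $1/N$.

**The Fourier coefficients.** Fix a character $\chi$ of $\Lambda$, and put $z=(1-\psi_0(\chi)/2)^n\in[0,1]$. By (2),

$$1-z\le n\psi_0(\chi)/2\le nA\,\psi_1(\chi)/2.$$

It follows that

$$\hat\nu_0(\chi)=(1-\psi_1(\chi)/2)^m\le\exp\big(-eJ^2(1-z)\big).$$

Since $\hat\nu_t(\chi)=\hat\nu_0(\chi)z^t$, Lemma 3 gives

$$|\hat\alpha_1(\chi)-\hat\alpha_0(\chi)|=16v\,\hat\nu_0(\chi)\,|Q(z)|\le272\,ve^{-J}\le272.$$

**Passing to a finite group.** The group $\Lambda$ is nonzero, finitely generated and torsion-free, so it has a $\mathbb Z$-basis $b_1,\dots,b_l$. Put $G=\Lambda/L\Lambda$. Let $\iota$ select the representative $\sum_jz_jb_j$ with $0\le z_j<L$, and reduce the offsets modulo $L\Lambda$. Characters of $G$ lift to characters of $\Lambda$, so the Fourier estimate still holds.

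There are finitely many possible offsets $y$. As $L\to\infty$, with probability tending to one, $\iota(q+y)=\iota(q)+y$ for all of them. Also, a uniform point of $\iota(G)$ lies in a fixed ball of radius $cr$ with probability at most $(1+2cr/\|b_1\|)/L$, by conditioning on all its coordinates except the first. Hence the unplanted points are separated from the query and from all other points with probability tending to one.

For large $L$, Theorem 2 applies with $W=288v$, $\sigma=272$ and $K=0$. It gives $M_X(N,v,c)=\Omega(N/v)$. ∎

**Proof of Corollary 5.1.** We verify (2) by the calculation behind the metric cotype inequality for Hilbert space (Mendel and Naor, 2008). Let $\Lambda=d^{-1/p}\mathbb Z^d$ and $h=\lfloor\sqrt d\rfloor$. Under $\mu_1$, let the coordinates be independent and equal to $0$ or $\pm d^{-1/p}$ with probabilities $1/2$, $1/4$ and $1/4$. Let $\mu_0$ be uniform on the vectors $hd^{-1/p}e_j$. The former vectors have norm at most $1$, and the latter have norm at least $D$.

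Write a character as $\chi(d^{-1/p}z)=e^{\mathrm i\langle\theta,z\rangle}$, and put $u=\sum_j\sin^2(\theta_j/2)$. Then

$$\psi_1=1-\prod_j\cos^2(\theta_j/2)\ge1-e^{-u}\ge\tfrac12\min\{1,u\}.$$

Since $|\sin hx|\le h|\sin x|$,

$$\psi_0=\frac2d\sum_j\sin^2(h\theta_j/2)\le2\min\{1,u\}.$$

Thus $\psi_0\le4\psi_1\le A\psi_1$ for $N\ge10$, and Theorem 5 applies. ∎

**Proof of Theorem 6.** Fix a finite $\mathcal U\subset X$, and scale so that the radius is $1$. Let $\Lambda$ be the group generated by $\mathcal U$. Among the differences of points of $\mathcal U$, let $Y_1$ contain those of norm at most $1$, and let $Y_0$ contain those of norm greater than $D$. If $Y_0$ is empty, the constant kernel works.

Otherwise, associate with each character $\chi$ of $\Lambda$ the vector in $\mathbb R^{Y_0\times Y_1}$ with entries

$$(1-\operatorname{Re}\chi(y_0))-A\,(1-\operatorname{Re}\chi(y_1)).$$

Suppose that the convex hull of these vectors misses the open positive orthant. A separating hyperplane then gives a probability distribution on $Y_0\times Y_1$ under which every one of these vectors has nonpositive mean. Its marginals satisfy (2). Theorem 5 gives $M_X(N,v,c)\ge\epsilon_0N/v$, contrary to the hypothesis.

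Hence some finite nonnegative combination $\Psi(y)=\sum_\chi\lambda_\chi(1-\operatorname{Re}\chi(y))$ satisfies $\min_{Y_0}\Psi>A\max_{Y_1}\Psi$. Rescale it so that $\min_{Y_0}\Psi=A$. Then $\Psi\le1$ on $Y_1$. Moreover,

$$\Psi(x-y)=\tfrac12\sum_\chi\lambda_\chi|\chi(x)-\chi(y)|^2$$

is a squared Euclidean distance. Therefore $k(x,y)=e^{-\Psi(x-y)}$ is positive semidefinite. It is at least $1/e$ on pairs within distance $1$, and at most $e^{-A}=1/(6N)$ on pairs beyond distance $D$.

The Gaussian sign hash of Section 2.4 turns $k$ into an LSH family whose collision probabilities are at least $0.61$ and at most $0.53$, respectively. Finally, $Np_2=1/6\le p_1/2$, so Theorem 1(b) applies for every $v'$ and gives a sketch of $O((1+N/v'^2)\log N)$ bits. ∎

### 6.5 Streams with Deletions

**Proof of Proposition 7.** Fix the shared randomness; the transitions may still use fresh coins. Call a stream *null* if its net content is zero. Write $a\to b$ if some null stream takes state $a$ to state $b$ with positive probability. A *terminal class* is a strongly connected component of this relation that cannot be left.

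For a terminal class $\mathcal C$ and a vector $f\in\mathbb Z^{[N]\times\mathcal U}$, exactly one terminal class is reachable from $\mathcal C$ by streams of net content $f$. At least one is reachable, because we may append null streams. For uniqueness, suppose that such streams lead from $a_1,a_2\in\mathcal C$ to terminal states $b_1,b_2$. Any stream of net content $-f$ takes $b_1$ back into $\mathcal C$. From there we can reach $a_2$ by a null stream, and then reach $b_2$. Thus $b_1\to b_2$.

Denote this class by $\mathcal C+f$. This defines an action of $\mathbb Z^{[N]\times\mathcal U}$ on the terminal classes. The orbit of $\mathcal C$ is therefore identified with a quotient group that has at most $2^s$ elements.

Choose a distribution that gives positive probability to every null stream, including the empty one. Feeding independent samples to the algorithm defines a finite Markov chain. Its recurrent classes are the terminal classes, and they are aperiodic.

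Now feed the algorithm $n$ samples, then the dataset with content $f$, and then $n$ more samples. As $n\to\infty$, the state after the first part lies in a random terminal class $\mathcal C$ whose law does not depend on the data. The final state converges in law to the stationary distribution on $\mathcal C+f$.

The additive sketch draws $\mathcal C$ in advance and stores $\mathcal C+f$ as an element of the quotient group. Its decoder samples a stationary state of that class and runs the original decoder. By bounded convergence, it succeeds with probability at least $2/3$. ∎
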